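# The least degree of a polynomial on which a three-term conjugate gradient algorithm with modified gradient-differences can fail

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Wan proved global convergence of their three-term conjugate gradient algorithm on non-convex problems under the hypothesis $s_k^Ty_k\ge\tau>0$. We show that no infinite run with a bounded level set satisfies this hypothesis, and we determine how far it can be dropped for polynomials with a bounded level set. With Wolfe steps, the algorithm terminates or gives $\liminf\|g_k\|=0$ whenever the degree is at most five. For every Armijo parameter below $1/2$, it can fail on a sextic in three variables, however small the strong Wolfe tolerance. With exact minimization along each search ray, convergence extends to degree seven, and it fails on an octic in three variables whose iterates approach a four-point cycle. The exact line search results also hold for the Polak–Ribière–Polyak and Hestenes–Stiefel methods.

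**Keywords:** conjugate gradient method; global convergence; line search; polynomial optimization; counterexample

**Mathematics Subject Classification:** 90C26, 90C30

## 1. Introduction

Many unconstrained optimization problems, including a large share of the standard test problems, have the form

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is a non-convex polynomial of low degree. Conjugate gradient (CG) methods solve (1.1) by the iteration $x_{k+1}=x_k+\alpha_kd_k$. We write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Guo and Wan [1] proposed the directions $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{w_k}s_k-\frac{g_{k+1}^Ts_k}{w_k}y_k, \tag{1.2}$$

where

$$w_k=\max\{|s_k^T\bar y_k|,\ s_k^Ty_k\},\qquad \bar y_k=y_k-\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}g_{k+1}. \tag{1.3}$$

The third term resembles that of Zhang, Zhou and Li [2], and the modified gradient-difference $\bar y_k$ comes from [3]. For non-convex functions, Theorem 3 in [1] gives $\liminf\|g_k\|=0$ provided that $s_k^Ty_k\ge\tau>0$ for all $k\ge1$. As we shall see, this hypothesis excludes every infinite run. Convergence is therefore left open even for the Rosenbrock function, the quartic used as Example 1 in [1].

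Some restriction on $f$ is necessary. With exact steps, (1.2) reduces to the Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) methods. Powell [4] showed that PRP can approach a cycle of eight nonstationary points. Dai [5] found a planar six-point cycle with Wolfe steps, which applies to HS and to BFGS. For BFGS, Dai [6] later gave a polynomial example in four variables that is unbounded below, and Mascarenhas [7] gave a non-polynomial example with bounded level sets. Recently, Diao [8] obtained smooth counterexamples for HS and BFGS under all Wolfe constants, with iterates that escape to infinity. On the positive side, Gilbert and Nocedal [9] restored convergence of PRP by truncating its parameter.

To our knowledge, the least degree at which an unmodified CG method of this kind can fail has not been determined. For (1.2), polynomials with a bounded level set, and each $n\ge3$, we obtain the values in Table 1. The convergence halves hold for all $n$.

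**Table 1.** Least degree at which failure is possible.

| Line search | Least degree | Theorems |
|---|---|---|
| Standard or strong Wolfe, Armijo parameter below $1/2$ | 6 | 1 and 3 |
| Global minimization on the search ray (also for PRP and HS) | 8 | 2 and 4 |

Section 2 states the algorithm and examines the hypothesis of [1]. Section 3 proves the convergence theorems, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. The algorithm and its curvature hypothesis

We set the stopping tolerance of [1] to zero.

**Algorithm 1 (Guo and Wan [1]).**

***Step 0.*** Choose $x_0$ and $0<\rho<\sigma<1$. Set $d_0=-g_0$ and $k=0$.

***Step 1.*** Stop if $g_k=0$.

***Step 2.*** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})-f(x_k)\le\rho\, g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.1}$$

***Step 3.*** Compute $d_{k+1}$ by (1.2), increase $k$, and go to Step 1.

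A run *fails* if it is infinite and $\inf_k\|g_k\|>0$.

**Assumption 1.** *The function $f$ is twice continuously differentiable, and $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.*

Let $L$ be a Lipschitz constant of $g$ on a ball containing $\Omega$. With $\beta_k=\alpha_kg_{k+1}^Ty_k/w_k$ and $\theta_k=g_{k+1}^Ts_k/w_k$, formula (1.2) gives

$$d_{k+1}=\beta_kd_k-g_{k+1}-\theta_k(y_k+s_k),\qquad -g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2+\theta_k^2w_k. \tag{2.2}$$

We first show that the hypothesis of [1] cannot hold on an infinite run, even with $\tau/k$ in place of $\tau$.

**Proposition 1.** *Under Assumption 1, every infinite run of Algorithm 1 satisfies $\liminf_{k\to\infty}k\,s_k^Ty_k=0$.*

*Proof.* Put $D_k=-g_k^Ts_k>0$ and $e_k=|g_{k+1}^Ts_k|$. By (2.1), $\sum D_k<\infty$. By (1.3),

$$e_k|g_{k+1}^Ty_k|=\|g_{k+1}\|^2\,|s_k^Ty_k-s_k^T\bar y_k|\le2w_k\|g_{k+1}\|^2.$$

Hence (2.2) yields

$$e_k\|d_{k+1}\|\le\|s_k\|\left(3\|g_{k+1}\|^2+(L+1)\theta_k^2w_k\right)\le(L+3)\|s_k\|\,|g_{k+1}^Td_{k+1}|,$$

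and so

$$s_k^Ty_k\le D_k+(L+3)D_{k+1}\|s_k\|/\|s_{k+1}\|. \tag{2.3}$$

Suppose that $s_k^Ty_k\ge\tau/k$ for all large $k$, and put $\tau_i=2^{-i-1}\tau$. For large $i$ and $2^i\le k<2^{i+1}$, we have $\sqrt{\tau_i/L}\le\|s_k\|\le\operatorname{diam}\Omega$. If $D_k,D_{k+1}\le\tau_i/(4L+12)$, then (2.3) gives $\|s_{k+1}\|\le\|s_k\|/2$. This can happen only $O(i)$ times in succession. The sum of $D_k$ over the block is therefore at least a constant multiple of $1/i$, which contradicts $\sum D_k<\infty$. □

To include exact line searches, we call the steps of a run *admissible* if, for some $c_0>0$ and all $k$,

$$f(x_k)-f(x_{k+1})\ge c_0\frac{(g_k^Td_k)^2}{\|d_k\|^2},\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

Wolfe steps are admissible, since they satisfy $(1-\sigma)|g_k^Td_k|\le L\alpha_k\|d_k\|^2$. Global minimizers of $f(x_k+\alpha d_k)$ over $\alpha\ge0$ are admissible too, since they reduce $f$ at least as much as a Wolfe step.

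**Remark 1.** Call a step *stationary* if $g_{k+1}^Td_k=0$. If all steps are stationary, then $\theta_k=0$ and $w_k=s_k^Ty_k=\alpha_k\|g_k\|^2$. Thus

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=g_{k+1}^Ty_k/\|g_k\|^2, \tag{2.5}$$

which is both the PRP method and the HS method.

## 3. Convergence analysis

In this section, Step 2 may use any admissible steps. We write $T_k=1/\|d_k\|$, $v_k=T_kd_k$ and $f_\infty=\lim f(x_k)$.

### 3.1. Wolfe steps

The alignment of successive directions in a failing run is familiar from [4, 9]. The next lemma extracts a limiting orbit in which no step vanishes.

**Lemma 1.** *Let Assumption 1 hold, and let a run with admissible steps fail. Then $T_k\to0$. There are also indices $k_m\to\infty$, with $T_k\le T_{k_m}$ for $k\ge k_m$, and a line $\Lambda$ with unit direction $v$, such that the following hold for each $l\ge0$.*

1. *As $m\to\infty$, $x_{k_m+l}\to q_l\in\Lambda$ and $v_{k_m+l}\to\pm v$. Moreover, $f(q_l)=f_\infty$, $g(q_l)^Tv=0$ and $q_{l+1}\ne q_l$.*
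2. *If the sequence $\{q_l\}$ reverses its direction at $q_{l+1}$, then $g(q_l)^Tg(q_{l+1})>\|g(q_{l+1})\|^2$. In particular, $\|g(q_{l+1})\|<\|g(q_l)\|$.*
3. *Every tail of $\{q_l\}$ takes at least three values.*

*Proof.* By (2.4), $g_k^Tv_k\to0$. Since $-g_k^Tv_k\ge\|g_k\|^2T_k$, we get $T_k\to0$. The second inequality in (2.4) gives

$$|\theta_k|\le\max\Big\{1,\frac{\sigma}{1-\sigma}\Big\},\qquad|\beta_k|\le\frac{|g_{k+1}^Ty_k|}{(1-\sigma)\|g_k\|^2}. \tag{3.1}$$

Thus $\beta_k$ is bounded and $d_{k+1}=\beta_kd_k+O(1)$. Consequently,

$$|\beta_k|T_{k+1}/T_k\to1,\qquad v_{k+1}-\operatorname{sgn}(g_{k+1}^Ty_k)\,v_k\to0. \tag{3.2}$$

Choose indices $k_m$ at which tails of $\{T_k\}$ attain their maxima. Pass to a diagonal subsequence along which $x_{k_m+l}$ and $v_{k_m+l}$ converge for every $l$. By (3.2), the limits $q_l$ lie on one line, with a direction $v$ such that $g(q_l)^Tv=0$. Clearly $f(q_l)=f_\infty$.

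The choice of $k_m$ and (3.2) imply $\liminf_m\prod_{i=0}^l|\beta_{k_m+i}|\ge1$. The factors are bounded, so each stays away from zero. By (3.1),

$$g(q_{l+1})^T\big(g(q_{l+1})-g(q_l)\big)\ne0.$$

Hence $q_{l+1}\neq q_l$. By (3.2), this number is negative exactly at a reversal, which proves (2).

A tail with only two values would reverse at every step. Each of its two gradient norms would then be smaller than the other. This proves (3). □

**Theorem 1.** *Let $f$ be a polynomial of degree at most five, and let $\Omega$ be bounded. With Wolfe steps, or any admissible steps, Algorithm 1 terminates or gives $\liminf\|g_k\|=0$.*

*Proof.* In a failing run, the restriction of $f-f_\infty$ to $\Lambda$ has three distinct multiple roots. It therefore vanishes identically. Then $\Lambda\subset\Omega$, a contradiction. □

**Remark 2.** Theorem 1 covers the extended Rosenbrock, Himmelblau and Powell problems tested in [1]. The Rosenbrock function has only one stationary point, so monotonicity of $f(x_k)$ shows that the whole sequence converges to its minimizer.

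### 3.2. Stationary steps

A sextic can have three double roots on a line. We show that stationary steps cannot circulate among three such points while reducing $f$.

Use orthonormal coordinates $x=(\xi,h)\in R\times R^{n-1}$, with superscripts denoting components. When $d_k^\xi\ne0$, the $k$th search line is the graph of an affine map $h=H_k(\xi)$. We measure such a map by the Euclidean norm of its coefficients. The lines $H_{k-1}$ and $H_k$ both contain $x_k$. Hence, if $d_k=\beta d_{k-1}-p$ for a scalar $\beta$ and a vector $p$, then

$$H_k(\xi)-H_{k-1}(\xi)=-\frac{p^h-p^\xi H_{k-1}'}{d_k^\xi}\,(\xi-x_k^\xi). \tag{3.3}$$

**Theorem 2.** *Let $f$ be a polynomial of degree at most seven, and let $\Omega$ be bounded. Suppose that the steps are admissible and stationary, as they are for global minimization on each search ray. Then Algorithm 1, PRP and HS terminate or give $\liminf\|g_k\|=0$.*

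*Proof.* Suppose that the run fails, and take the line $\Lambda$ of Lemma 1 as the $\xi$-axis.

*The limiting configuration.* The restriction of $f-f_\infty$ to $\Lambda$ is positive far from the origin, so its degree is even. It therefore has degree six and exactly three double roots, all nondegenerate minimizers. Call these *nodes* $a,b,c$, with $\xi_a<\xi_b<\xi_c$. Put

$$\ell=\xi_b-\xi_a,\qquad\ell'=\xi_c-\xi_b,\qquad G_{ij}=g(i)^Tg(j).$$

Orient the axis so that $G_{aa}\le G_{cc}$. The sequence $\{q_l\}$ visits every node infinitely often and reverses at $a$ and at $c$. By Lemma 1(2), it can reach $c$ only from $b$. Hence

$$G_{bc}>G_{cc}\ge G_{ac},\qquad G_{bb}>G_{cc}\ge G_{aa}>0. \tag{3.4}$$

*One step.* For a line $H$ near $\Lambda$, the restriction of $f$ to $H$ has a unique critical point near each node $i$. Its value $\Phi_i(H)$ is a smooth function of $H$, whose differential at $H=0$ is $H\mapsto g(i)^T(0,H(\xi_i))$.

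Consider indices $k\ge k_m$ for which the lines involved have norm at most $\eta$. Below, $o(1)$ denotes a quantity that is uniformly small when $\eta$ is small and $m$ is large.

By stationarity, compactness and $f(x_k)\to f_\infty$, the point $x_k$ is the critical point on $H_{k-1}$ near some node $j$. Thus $f(x_k)=\Phi_j(H_{k-1})$. Successive iterates lie near different nodes. Otherwise, nondegeneracy would bound $s_k^Ty_k/\|s_k\|^2$ away from zero, and (1.2) would bound $\|d_{k+1}\|$, contrary to $T_k\to0$.

Let $\epsilon_k=\operatorname{sgn}d_k^\xi$. If $x_k$ is near $j$, then (2.5) and (3.3) give $\|H_k-H_{k-1}\|=O(T_k)$ and, for every node $i$,

$$\Phi_i(H_k)-\Phi_i(H_{k-1})=-\epsilon_kT_kG_{ij}(\xi_i-\xi_j)+o(T_k). \tag{3.5}$$

If $x_{k-1}$ is near $i$ and $x_k$ is near $j$, then (2.5) and (3.2) give $T_{k-1}=O(T_k)$ and

$$\epsilon_{k-1}\epsilon_k(G_{jj}-G_{ij})T_k=G_{ii}T_{k-1}+o(T_k). \tag{3.6}$$

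For small $\eta$ and large $m$, a reversal after a step $i\to j$ therefore requires $G_{ij}\ge G_{jj}$. By (3.4), there is no reversal at $b$.

*One round.* The run thus consists of rounds

$$a\to(b)\to c\to(b)\to a,$$

where either visit to $b$ may be omitted. In a given round, let $B,C,B',A$ be the values of $T_k$ at the four arrivals, with value zero for an omitted visit. All are $O(A)$.

We start the first round at $k_m+l$, for a fixed $l$ with $q_l=a$. Since $q_{l+1}=b$, this round begins with $a\to b$. We shall attach a number $\Psi_r$ to round $r$ such that, for a constant $\kappa>0$,

$$\Psi_{r+1}-\Psi_r\ge\kappa A_r. \tag{3.7}$$

Whenever round $r$ begins with $a\to b$, the number $\Psi_r$ will be the decrease of $f$ over its first one or two steps. Let the round start at $x_k$.

**Case 1: $G_{ab}\ge G_{aa}$.** Put $\Psi_r=\Phi_a(H_{k-1})-\Phi_b(H_k)$. Summing (3.5), we find

$$\Psi_{r+1}-\Psi_r=\ell\big[G_{ab}(A+B-B')-G_{ac}C\big]+\ell'(G_{bc}-G_{ac})C+o(A). \tag{3.8}$$

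The second term is positive by (3.4).

Let $i\in\{b,c\}$ be the node preceding the final $a$, and let $P$ be the value of $T$ there. Then $G_{ai}\ge G_{aa}$, and (3.6) gives $G_{ii}P=(G_{ai}-G_{aa})A+o(A)$. Since $G_{ai}^2\le G_{aa}G_{ii}$,

$$G_{aa}A-G_{ai}P\ge\frac{G_{aa}G_{ai}}{G_{ii}}A+o(A)\ge\frac{G_{aa}^2}{G_{bb}}A+o(A). \tag{3.9}$$

If $i=c$, then $B'=0$, and the bracket in (3.8) is at least $G_{aa}A-G_{ac}C$. If $i=b$, then (3.6) also gives

$$G_{ac}C\le G_{cc}C=(G_{bb}-G_{bc})B'+o(A)\le(G_{ab}-G_{aa})A+o(A),$$

so the bracket is at least $G_{aa}A-G_{ab}B'+o(A)$. In both situations, (3.9) proves (3.7).

**Case 2: $G_{ab}<G_{aa}$.** The step $b\to a$ is impossible, both in the run and in $\{q_l\}$. Thus $\{q_l\}$ reaches $a$ from $c$, and $G_{aa}<G_{cc}$. This excludes $a\to c$, so every round is $a\to b\to c\to a$.

Put $\Psi_r=f(x_k)-f(x_{k+2})=\Phi_a(H_{k-1})-\Phi_c(H_{k+1})$. By (3.6), $T_{k+4}=O(A)$, and (3.5) gives

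$$\Psi_{r+1}-\Psi_r=\ell G_{ab}B+(\ell+\ell')G_{ac}(A-C)+\ell'G_{bc}T_{k+4}+o(A). \tag{3.10}$$

Write $n_i=\sqrt{G_{ii}}$, and omit terms $o(A)$ for the rest of this case. By (3.6),

$$G_{bb}B=(G_{bc}-G_{cc})C,\qquad G_{cc}C=(G_{ac}-G_{aa})A.$$

The first relation gives $n_bB\le n_cC$, and hence $|G_{ab}|B\le n_an_cC$. The second gives $C\le A/4$ and

$$G_{ac}(A-C)=G_{aa}(A-C)+(G_{aa}+G_{cc}-G_{ac})C\ge\tfrac34G_{aa}A+n_an_cC.$$

Substitution in (3.10) proves (3.7).

*The contradiction.* If round $r$ begins with $a\to c$, then (3.6) and $G_{ac}\le G_{cc}$ give $A_{r-1}=o(A_r)$. We may thus assume that $A_r\ge2A_{r-1}$ in every such round.

Fix $\eta$ small enough for all these estimates. Suppose that rounds $1,\dots,N$ start on lines of norm at most $\eta/2$. For large $m$, all lines needed to analyse them have norm at most $\eta$, since one step moves the line by $O(T_{k_m})$. Let $r$ be the last of these rounds that begins with $a\to b$. Then

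$$\kappa\sum_{i<r}A_i\le\Psi_r\le f(x_{k_m})-f_\infty,\qquad\sum_{i=r}^NA_i\le2A_N\le2T_{k_m}.$$

The total movement of the line is $O(\sum_{i\le N}A_i)$, which tends to zero as $m\to\infty$, uniformly in $N$. For a large fixed $m$, induction shows that every round starts within $\eta/2$ of $\Lambda$.

Since $A_r\to0$, infinitely many rounds begin with $a\to b$. By (3.7), each of them reduces $f$ by at least $\Psi_1>0$. This is impossible, because $f$ is bounded on $\Omega$. □

## 4. Counterexamples

We now show that neither degree bound can be raised. As in Powell [4] and Dai [5], the iterates will travel back and forth along a line while approaching it geometrically. We prescribe only the limiting data, which keeps the degree low. A fixed-point argument then supplies an exact run that starts with $d_0=-g_0$.

### 4.1. Realization of a cycle

Let $\omega\ge0$. Let the nodes $\xi_k\in R$ and the nonzero vectors $\gamma_k\in R^2$ have period four, with

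$$0\le\xi_1<\xi_2,\qquad\xi_{k+2}=-\xi_k,\qquad\gamma_1=\gamma_3\ \text{ if }\xi_1=0.$$

Let $\Pi$ be the monic polynomial with a simple root at each distinct node. Its degree is three or four. Let $\xi_*$ be the zero of $\Pi'$ between $\xi_1$ and the nearest node to its left. Let $\gamma(\xi)$ be the vector polynomial of degree at most $\deg\Pi$ with $\gamma(\xi_k)=\gamma_k$ and $\gamma(\xi_*)=0$. For $z\in R^2$, define on $R\times R^2$

$$f_z(\xi,h)=\Pi(\xi)^2+\big(\gamma(\xi)+\Pi(\xi)z\big)^Th+\|h\|^4. \tag{4.1}$$

This polynomial has degree $2\deg\Pi$. All its level sets are bounded, because $\|\gamma+\Pi z\|=O(1+|\Pi|)$.

The limiting coefficients of the algorithm will be

$$\hat W_k=\max\Big\{1+\omega,\ \Big|1+\omega\frac{\gamma_k^T\gamma_{k+1}}{\|\gamma_{k+1}\|^2}\Big|\Big\},\qquad\hat\beta_k=\frac{\gamma_{k+1}^T(\gamma_{k+1}-\gamma_k)}{\hat W_k\|\gamma_k\|^2},$$

$$p_{k+1}=\gamma_{k+1}+\frac{\omega}{\hat W_k}(\gamma_{k+1}-\gamma_k).$$

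We require

$$\hat\beta_0,\hat\beta_2>0,\qquad\hat\beta_1,\hat\beta_3<0,\qquad\hat\beta_0\hat\beta_1\hat\beta_2\hat\beta_3>1. \tag{4.2}$$

Put $\hat t_0=1$ and $\hat t_{k+1}=\hat t_k/\hat\beta_k$. Then $\hat t_k$ decays geometrically and has the sign of $\xi_{k+1}-\xi_k$. Finally, put

$$F_{k,i}=\sum_{j>k}\hat t_j\,\gamma_i^Tp_j\,(\xi_i-\xi_j). \tag{4.3}$$

Up to scale, this will be the value of $f_z$ near node $i$ on the $k$th search line.

**Lemma 2.** *Suppose that (4.2) holds and that*

$$F_{k,k}-F_{k,k+1}>\rho\|\gamma_k\|^2\,\hat t_k(\xi_{k+1}-\xi_k),\qquad k=0,1,2,3. \tag{4.4}$$

*Then, for some $z$ and $x_0$, the directions (1.2) generate a failing run on $f_z$ with $x_k-(\xi_k,0)\to0$. Every step satisfies the first inequality in (2.1) and $|g_{k+1}^Td_k|\le\omega|g_k^Td_k|$.*

*Suppose in addition that $\omega=0$, and that for each $k$ we have $F_{k,i}>F_{k,k+1}$ at every node $\xi_i\ne\xi_{k+1}$ on the closed ray from $\xi_k$ through $\xi_{k+1}$. Then every step is the unique global minimizer on its search ray.*

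*Proof.* Let $\eta>0$ be small, and let $H_0$ be any line with $\|H_0\|\le\eta$. All estimates below are uniform in $H_0$ and $k$. Write $t_k=1/d_k^\xi$.

*The first step.* We choose $x_0=(\xi,H_0(\xi))$ and $z$ so that

$$\nabla f_z(x_0)=-\eta^2(1,H_0').$$

When $H_0$ and the right side vanish, these three equations have the solution $(\xi,z)=(\xi_*,0)$. Their Jacobian in $(\xi,z)$ is block triangular there, with diagonal blocks $2\Pi(\xi_*)\Pi''(\xi_*)$ and $\Pi(\xi_*)I$. It is nonsingular because the roots of $\Pi$ are real and simple. The implicit function theorem gives $\xi=\xi_*+O(\eta)$ and $z=O(\eta)$, continuous in $H_0$.

Thus $d_0=-g_0$ points along $H_0$, towards $\xi_1$. Let $x_1$ be the local minimizer on this line near $\xi_1$. The decrease of $f_z$ is bounded away from zero, while $g_0^Ts_0=O(\eta^2)$, so (2.1) holds. Since $g_1\perp g_0$, we have $\beta_0=\|g_1\|^2/\|g_0\|^2$. Hence

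$$t_1=\eta^2\big(\|\gamma_1\|^{-2}+O(\eta)\big),\qquad H_1-H_0=O(\eta^2).$$

*The later steps.* For $k\ge1$, choose $x_{k+1}$ on $H_k$, near $\xi_{k+1}$, by the rule

$$g_{k+1}^Td_k=-\omega\,g_k^Td_k. \tag{4.5}$$

Assume inductively that $\|H_k\|\le2\eta$, that $|t_k|\le\eta$, that $t_k$ has the sign of $\hat t_k$, and that

$$x_k=(\xi_k,0)+O(\eta),\qquad-g_k^Td_k=\|\gamma_k\|^2+O(\eta). \tag{4.6}$$

Rule (4.5) prescribes a value $O(t_k)$ for the derivative of $\xi\mapsto f_z(\xi,H_k(\xi))$. Since $(\Pi^2)''(\xi_{k+1})>0$, it has a unique solution near $\xi_{k+1}$, continuous in the data. The step size $\alpha_k=t_ks_k^\xi$ is positive.

By (1.3) and (4.5),

$$s_k^Ty_k=(1+\omega)|g_k^Ts_k|,\qquad s_k^T\bar y_k=\Big(1+\omega\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2}\Big)|g_k^Ts_k|.$$

Therefore $w_k=O(t_k)$, $\theta_k=\omega/\hat W_k+O(\eta)$ and $\beta_k=\hat\beta_k+O(\eta)$. By (2.2), estimate (4.6) holds at $k+1$. Its constants do not grow, because they depend only on the bounds for $H_k$, $z$, $t_k$ and on a fixed upper bound for $|g_k^Td_k|$.

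Now write $d_{k+1}=(\beta_k-\theta_k\alpha_k)d_k-(g_{k+1}+\theta_ky_k)$. Together with (3.3), this gives

$$t_{k+1}=\frac{t_k}{\hat\beta_k+O(\eta)},\qquad H_{k+1}-H_k=-t_{k+1}\big[p_{k+1}(\xi-\xi_{k+1})+O(\eta)\big]. \tag{4.7}$$

By (4.2), there are constants $M$ and $\mu<1$, independent of small $\eta$, with $|t_j|\le M\mu^{j-k}|t_k|$ for $j\ge k\ge1$. Hence $t_k=O(\eta^2)$ and $\|H_k-H_0\|=O(\eta^2)$ for all $k\ge1$, which closes the induction.

*The choice of $H_0$.* The lines converge uniformly to a limit $H_\infty$, which is therefore continuous in $H_0$. The map $H_0\mapsto H_0-H_\infty$ sends the ball $\|H_0\|\le\eta$ into itself. Brouwer's theorem gives a fixed point, for which $H_\infty=0$.

For this choice, we sum (4.7) from $k$ to infinity. The geometric bound gives, as $\eta\to0$ and uniformly in $k\ge1$,

$$H_k(\xi)=\frac{t_k}{\hat t_k}\sum_{j>k}\hat t_jp_j(\xi-\xi_j)+o(|t_k|). \tag{4.8}$$

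*The line search conditions.* Near the nodes, the derivative of $f_z$ along $H_k$ is now $(\Pi^2)'+O(t_k)$. So $x_k$, $x_{k+1}$ and the local minimizers on $H_k$ near the nodes all lie within $O(t_k)$ of their nodes. At any such point near node $i$, (4.1) and (4.8) give

$$f_z=\gamma_i^TH_k(\xi_i)+O(t_k^2)=\frac{t_k}{\hat t_k}F_{k,i}+o(|t_k|). \tag{4.9}$$

Also $-g_k^Ts_k=\|\gamma_k\|^2t_k(\xi_{k+1}-\xi_k)+o(|t_k|)$. The ratios $F_{k,i}/|\hat t_k|$ have period four in $k$, so (4.4) gives the first inequality in (2.1) for all $k\ge1$ when $\eta$ is small. Finally, $g_0\neq0$ and $g_k=(0,\gamma_k)+O(\eta)$ for $k\ge1$, so the run fails.

For the last assertion, note that the restriction of $f_z$ to $H_k$ is a monic polynomial with coefficients close to those of $\Pi^2$. Its minimum on the search ray is therefore attained at one of the local minimizers near the nodes. By (4.9), the lowest of those on the ray is $x_{k+1}$. When $\omega=0$, (4.8) and the estimate (4.9) at these minimizers also hold for $k=0$, with $t_1/\hat t_1$ as the factor and $o(t_1)$ as the error. This covers the first step. □

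### 4.2. Degree six with Wolfe steps

**Theorem 3.** *Let $0<\rho<1/2$, $\rho<\sigma<1$ and $0<\sigma'\le\sigma$. There is a polynomial of degree six on $R^3$, with bounded level sets, on which Algorithm 1 has a failing run. Every step satisfies (2.1) and $|g_{k+1}^Td_k|\le\sigma'|g_k^Td_k|$.*

*Proof.* Fix $\Gamma\in(2,1/\rho)$ and put $\lambda=1/(\Gamma-1)<1$. For large $K$, take

$$(\xi_0,\xi_1,\xi_2,\xi_3)=(-1,0,1,0),\quad\gamma_0=\gamma_2=(1,0),\quad\gamma_1=\gamma_3=(\Gamma,K),\quad\omega=\frac{\Gamma-1}{K^2}.$$

Then $\Pi=\xi^3-\xi$, and $\hat\beta_k$ and $p_k$ have period two. As $K\to\infty$,

$$\hat W_k\to1,\qquad\hat\beta_0/K^2\to1,\qquad\hat\beta_0\hat\beta_1\to-1/\lambda,$$

so (4.2) holds. Moreover,

$$\gamma_0^Tp_1\to\Gamma,\qquad\gamma_0^Tp_2\to1,\qquad\gamma_1^Tp_2=\Gamma+\frac{\omega}{\hat W_1}(\Gamma-\Gamma^2-K^2)\to1.$$

The terms of (4.3) with odd $j$ tend to zero when $i$ is even, and they vanish when $i$ is odd. Summing the remaining geometric series gives

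$$F_{0,0}\to\frac{2\lambda}{1-\lambda^2},\qquad F_{0,1}=F_{1,1}\to\frac{\lambda}{1-\lambda},\qquad F_{1,2}\to\frac{2\lambda^2}{1-\lambda^2}.$$

For $k=0,1$, the left side of (4.4) tends to $\lambda/(1+\lambda)=1/\Gamma$, and the right side tends to $\rho<1/\Gamma$. The inequalities for $k=2,3$ are positive multiples of these. Choose $K$ so large that (4.4) holds and $\omega\le\sigma'$, and apply Lemma 2. □

**Remark 3.** By Theorem 2, no such example exists with $\sigma'=0$. The construction exploits the term $-\theta_ky_k$, which secures sufficient descent in (1.2). It changes the limit of $\gamma_1^Tp_2$ from $\Gamma$ to $1$, although $\theta_k$ is only of order $K^{-2}$.

### 4.3. Degree eight with exact line search

**Theorem 4.** *Let $\Pi(\xi)=(\xi^2-25)(\xi^2-36)$. There are $z\in R^2$ and $x_0\in R^3$ such that Algorithm 1, PRP and HS, with global minimization on each search ray, fail on*

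$$f=\Pi^2+\Big(2-\frac{\Pi}{450}\Big)h_1+\frac{\xi(37-\xi^2)}{6}h_2+\Pi\,z^Th+\|h\|^4.$$

*This polynomial has degree eight and bounded level sets. Each ray minimizer is unique and satisfies (2.1) for every $\rho\le1/10$. The cluster points of the run are $(\pm5,0,0)$ and $(\pm6,0,0)$.*

*Proof.* The polynomial is (4.1) with $\xi_*=0$ and the data

$$(\xi_0,\xi_1,\xi_2,\xi_3)=(-6,5,6,-5),$$

$$\gamma_0=(2,-1),\quad\gamma_1=(2,10),\quad\gamma_2=(2,1),\quad\gamma_3=(2,-10).$$

Take $\omega=0$. Then $p_k=\gamma_k$, $\hat\beta_0=\hat\beta_2=22$ and $\hat\beta_1=\hat\beta_3=-9/104$, so (4.2) holds. With $\lambda=52/99$, we have

$$\hat t_1=1/22,\qquad\hat t_{k+2}=-\lambda\hat t_k,\qquad F_{k+2,i+2}=\lambda F_{k,i}.$$

It suffices to check $k=0,1$. The number $S_{k,i}=(1-\lambda^2)F_{k,i}$ is the sum of the first four terms of (4.3). Its values are given in Table 2.

**Table 2.** Scaled values of $f$ on the search lines.

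| Quantity | Node | Exact value | Rounded |
|---|---|---|---|
| $S_{0,0}$ | $-6$ | $3+\frac{403}{11}\lambda$ | 22.243 |
| $S_{0,3}$ | $-5$ | $\frac{480}{11}-66\lambda+14\lambda^2$ | 12.832 |
| $S_{0,1}=S_{1,1}$ | $5$ | $\frac{634}{11}\lambda-66\lambda^2$ | 12.065 |
| $S_{0,2}$ | $6$ | $\frac7{11}+3\lambda+36\lambda^2$ | 12.144 |
| $S_{1,2}$ | $6$ | $3\lambda+\frac{403}{11}\lambda^2$ | 11.683 |

For $k=0$, the ray contains all four nodes, and $S_{0,1}$ is strictly the smallest value. For $k=1$, it contains only $5$ and $6$, and $S_{1,2}<S_{1,1}$. Since $1-\lambda^2<0.73$,

$$S_{0,0}-S_{0,1}>10>\tfrac1{10}(1-\lambda^2)\cdot55,\qquad S_{1,1}-S_{1,2}>0.38>\tfrac1{10}(1-\lambda^2)\cdot\tfrac{52}{11}.$$

These inequalities are (4.4) with $\rho=1/10$. Lemma 2 and Remark 1 complete the proof. □

Both examples extend to $n>3$ by adding the squares of the extra variables and starting those variables at zero. This establishes Table 1.

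## 5. Conclusions

For polynomials with a bounded level set, the curvature hypothesis of [1] can be dropped up to degree five with Wolfe steps, and up to degree seven with exact line search. In three or more variables both bounds are best possible, the first whenever $\rho<1/2$. The second is also the exact threshold for the classical PRP and HS methods.

Our convergence theorems give no rate, and the counterexamples use specially chosen starting points. We have not determined the least failing degree in two variables, or under Wolfe steps with $\rho\ge1/2$.

## References

1. J. Guo, Z. Wan, A new three-term conjugate gradient algorithm with modified gradient-differences for solving unconstrained optimization problems, *AIMS Mathematics*, **8** (2023), 2473–2488.
2. L. Zhang, W. Zhou, D. H. Li, Some descent three-term conjugate gradient methods and their global convergence, *Optim. Methods Software*, **22** (2007), 697–711.
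3. S. Deng, Z. Wan, X. Chen, An improved spectral conjugate gradient algorithm for nonconvex unconstrained optimization problems, *J. Optim. Theory Appl.*, **157** (2013), 820–842.
4. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, 1984, 122–141.
5. Y. H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.
6. Y. H. Dai, A perfect example for the BFGS method, *Math. Program.*, **138** (2013), 501–530.
7. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253–276.
8. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.
9. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
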